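# Connected Uncertainty with History-Dependent Radius: A Sharp Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** A connected ellipsoidal uncertainty set can respond to past realizations through its center, its shape, or its radius. Radius dependence makes the set of trajectories nonconvex. In this paper, we determine how well the resulting robust constraints can be approximated. We consider a linear constraint over $T$ periods with centers that are affine in the past. Each squared radius is a positive constant plus a positive semidefinite quadratic form in the past deviations from the nominal path. We prove that the S-procedure gives a conservative semidefinite reformulation that retains every solution which is robust at an $O((T/\log T)^{1/3})$ times larger uncertainty level. The bound is independent of the dimension and the coefficients, and its order is attained. Unless P = NP, no polynomial-time method achieves a factor $T^{1/3-\varepsilon}$ for any fixed $\varepsilon>0$, even for scalar uncertainty. As an application, we obtain a converse to the discrete-time circle criterion whose loss is of the order of the cube root of the robust half-life.

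**Keywords** Robust Optimization · Connected Sets · S-Procedure · Hardness of Approximation.

## 1 Introduction

Robust optimization (RO) replaces an uncertain constraint by the requirement that it hold throughout an uncertainty set [1]. When this requirement is intractable, one uses a conservative reformulation. The standard measure of its quality is the *tightness factor*. This is the factor by which the uncertainty level must be raised before the true constraint becomes at least as restrictive as the reformulation. It equals $\pi/2$ in the matrix cube theorem for perturbations of rank two [2]. It grows like the square root of a logarithm for quadratic constraints over intersections of concentric ellipsoids [3].

In multiperiod problems, the set of a given period often depends on what was observed earlier. Lorca and Sun [9] modeled this effect for wind power, and Nohadani and Sharma [14] developed it into the framework of connected uncertainty (CU) sets. The latter authors name three parameters of an ellipsoid that may depend on the past: the center, the covariance matrix, and the radius. They give an exact reformulation for the center and a conservative one for the covariance matrix. They leave the radius untreated because it leads to nested nonconvex problems.

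In this paper, we determine the tractability threshold for radius dependence, with the center allowed to vary at the same time. The centers are affine in the past. The squared radii are positive constants plus positive semidefinite quadratic forms in the past deviations from the nominal path. For a linear constraint over $T\ge2$ periods, we prove the following.

- A semidefinite reformulation of polynomial size has tightness factor $40(T/\log_2T)^{1/3}$ (Theorem 1). Its worst-case factor has exactly this order (Proposition 3).
- Unless P = NP, no polynomial-time method has tightness factor $T^{\alpha}$ for any fixed $\alpha<1/3$ (Theorem 2).
- Suppose that the level may be raised by $T^\alpha$, with $\alpha>0$, and that the protection term may also be overestimated by a factor $2^{T^\beta}$, with $\beta\ge0$. The reformulation achieves this for large $T$ if $3\alpha+\beta>1$. The task is NP-hard if $3\alpha+\beta<1$.

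Two examples introduce the model.

**Example 1:** A retailer forecasts demand by averaging the previous period and the same period of the last season. The more these two observations disagree, the less reliable the forecast is. It is then natural to center the uncertainty interval at their average and to let its width grow with their difference. Section 3.1 shows that this scalar model already produces the worst-case order of the tightness factor.

**Example 2:** Let $|d_1|\le\rho$ and $d_2^2\le\rho^2(1+d_1^2)$. The feasible pairs form an hourglass, and the robust counterpart of $d_1x_1+d_2x_2\le B$ is
$$\max_{|d_1|\le\rho}\Big\{d_1x_1+\rho\sqrt{1+d_1^2}\,|x_2|\Big\}\le B .$$
This maximizes a convex function. Each further period nests one more such maximization.

Sets of this kind appear in control as state-dependent disturbances. Raković et al. [16] treat them by set computations. Malyuta et al. [10] evaluate the radius along the nominal path in order to avoid the nonconvex maximization, and Spada and Açıkmeşe [19] study planning under quadratically constrained state-dependent uncertainty. We are not aware of an earlier bound on the tightness factor in terms of the horizon. The approximate S-lemma [3] does not provide one, because every period contributes an indefinite quadratic inequality. With several such inequalities, the relaxation ratio can be unbounded [7].

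Related gaps are known for feedback loops without a causal order. The ratio between the complex structured singular value and its convex bound is unbounded [20], and the real structured singular value is hard to approximate [5]. Megretski [11] asked how conservative the circle criterion is. The circulant-matrix version of his question was shown to have an unbounded gap by Megretski [12] and Rump [17]. Our results measure such a gap for causal real systems in terms of time. In particular, Corollary 2 bounds the conservatism of the circle criterion through the decay rate alone.

Our upper bound starts from the usual Gaussian interpretation of the relaxation [13]. The Gaussian path can violate the radius constraint in every period, and each violation affects all later radii. We control the cumulative effect with a quadratic functional of the adversary's value functions. The pattern of this argument comes from the maximum overhang theorem of Paterson et al. [15]. There, a bounded potential gains the square of each increment of a one-dimensional mass distribution, and the Cauchy–Schwarz inequality yields a cube root. Here we develop a potential and a gain estimate that work for seminorms in every dimension.

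**Notation.** Vectors and matrices are set in bold. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The vector $\mathbf g$ is standard Gaussian in some $\mathbb R^D$. For a function $h$ on $\mathbb R^D$, $\mathbb Eh$ stands for $\mathbb E\,h(\mathbf g)$.

## 2 RO with Radius Dependence

The goal of this section is to reformulate the constraint
$$\sum_{t=1}^T\mathbf d_t^\top\mathbf x_t\le B\qquad\forall\,\mathbf d_1\in\mathcal U_1,\dots,\mathbf d_T\in\mathcal U_T \tag{C-RO}$$
for the CU sets
$$\mathcal U_t=\{\boldsymbol\mu_t+\mathbf L_t\mathbf u_t:\ \|\mathbf u_t\|\le\rho\,r_t\},\qquad r_t^2=\omega_t+\Big\|\sum_{s<t}\mathbf G_{ts}(\mathbf d_s-\bar{\mathbf d}_s)\Big\|^2. \tag{R}$$
The center $\boldsymbol\mu_t$ is an affine function of $\mathbf d_1,\dots,\mathbf d_{t-1}$. The nominal path $\bar{\mathbf d}$ is the trajectory obtained when all shocks $\mathbf u_t$ vanish. The matrices $\mathbf L_t$ and $\mathbf G_{ts}$ are arbitrary, $\omega_t>0$, and $\rho>0$ is the *uncertainty level*.

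This model includes the volatility update $r_{t+1}^2=a_tr_t^2+f_t\|\mathbf d_t-\boldsymbol\mu_t\|^2+c_t$ with $a_t,f_t\ge0$ and $c_t>0$. Indeed, $\mathbf d_t-\boldsymbol\mu_t$ is linear in the deviations from the nominal path, and a sum of squared norms is a squared norm.

Stack the shocks into $\mathbf u$ and the decisions into $\mathbf x$. By forward substitution, $\mathbf d=\bar{\mathbf d}+\boldsymbol\Phi\mathbf u$ for a block lower triangular matrix $\boldsymbol\Phi$. Hence $r_t^2=\omega_t+\|\mathbf C_t\mathbf u\|^2$, where $\mathbf C_t\mathbf u$ involves only $\mathbf u_1,\dots,\mathbf u_{t-1}$. With $\mathbf y=\boldsymbol\Phi^\top\mathbf x$, constraint (C-RO) reads $\bar{\mathbf d}^\top\mathbf x+V_\rho(\mathbf y)\le B$, with the *protection term*
$$V_\rho(\mathbf y)=\max\big\{\mathbf y^\top\mathbf u:\ \|\mathbf u_t\|^2\le\rho^2(\omega_t+\|\mathbf C_t\mathbf u\|^2)\ \ \forall t\big\}. \tag{1}$$
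The feasible set is compact and symmetric about the origin, so $\mathbf y^\top\mathbf u$ may be replaced by its absolute value. Rescaling $\mathbf u$ shows that, for $\kappa\ge0$ and $\sigma>0$,
$$\max\big\{|\mathbf y^\top\mathbf u|:\ \|\mathbf u_t\|^2\le\kappa^2\omega_t+\sigma^2\|\mathbf C_t\mathbf u\|^2\ \ \forall t\big\}=\frac\kappa\sigma\,V_\sigma(\mathbf y). \tag{2}$$
Taking $\kappa=\rho$ and $\sigma=c\rho$ gives
$$c\,V_\rho(\mathbf y)\le V_{c\rho}(\mathbf y)\qquad\text{for }c\ge1. \tag{3}$$

A bound $\widehat V_\rho$ has *tightness factor* $\vartheta$ if $V_\rho\le\widehat V_\rho\le V_{\vartheta\rho}$. Using such a bound in place of $V_\rho$ admits only solutions that are robust at level $\rho$. It also admits all solutions that are robust at level $\vartheta\rho$.

### 2.1 Reformulation

Let $\mathbf P_t$ be the matrix with $\mathbf P_t\mathbf u=\mathbf u_t$. The S-procedure replaces (C-RO) by the following constraints in $\mathbf x$, $\nu$, and $\lambda_1,\dots,\lambda_T\ge0$:
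$$\bar{\mathbf d}^\top\mathbf x+\nu+\rho^2\sum_{t=1}^T\lambda_t\omega_t\le B,\qquad
\begin{pmatrix}\nu&\frac12\mathbf x^\top\boldsymbol\Phi\\[2pt] \frac12\boldsymbol\Phi^\top\mathbf x&\sum_t\lambda_t(\mathbf P_t^\top\mathbf P_t-\rho^2\mathbf C_t^\top\mathbf C_t)\end{pmatrix}\succeq\mathbf 0. \tag{SD}$$
The next proposition is standard duality.

**Proposition 1** *A vector $\mathbf x$ extends to a solution of* (SD) *if and only if $\bar{\mathbf d}^\top\mathbf x+S_\rho(\mathbf y)\le B$, where*
$$S_\rho(\mathbf y)=\max\Big\{\sqrt{\mathbf y^\top\mathbf Y\mathbf y}:\ \mathbf Y\succeq\mathbf 0,\ \ \operatorname{tr}(\mathbf P_t\mathbf Y\mathbf P_t^\top)\le\rho^2\big(\omega_t+\operatorname{tr}(\mathbf C_t\mathbf Y\mathbf C_t^\top)\big)\ \ \forall t\Big\}. \tag{4}$$
*Moreover, $V_\rho\le S_\rho$.*

*Proof* The maximum of $\mathbf y^\top\mathbf v$ subject to $\left(\begin{smallmatrix}1&\mathbf v^\top\\ \mathbf v&\mathbf Y\end{smallmatrix}\right)\succeq\mathbf 0$ is $\sqrt{\mathbf y^\top\mathbf Y\mathbf y}$. Thus (4) is a semidefinite program in $(\mathbf v,\mathbf Y)$. Its feasible set is bounded, by induction on $t$. Since all $\omega_t>0$, it is strictly feasible at $\mathbf v=\mathbf 0$ and $\mathbf Y=\eta\mathbf I$ for small $\eta>0$. Its dual therefore attains the same value. The dual minimizes $\nu+\rho^2\sum_t\lambda_t\omega_t$ subject to the matrix inequality in (SD). Finally, if $\mathbf u$ is feasible in (1), then $\mathbf u\mathbf u^\top$ is feasible in (4). □

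For rational data, the inner and outer radii of this program have polynomial bit length. Hence $S_\rho(\mathbf y)$ can be computed to any prescribed accuracy in polynomial time.

### 2.2 Approximation

We now bound $S_\rho$ from above. We first introduce a potential for seminorms, then estimate its gain in one period, and finally add up the gains.

Three standard facts about Gaussian vectors are used; see, e.g., [4].

- **(G1)** $\mathbb E[\mathbf g^\top\mathbf v(\mathbf g)]=\mathbb E\operatorname{div}\mathbf v$ for every locally Lipschitz vector field $\mathbf v$ that has polynomial growth together with its derivative.
- **(G2)** For Lipschitz $h$, we have $\mathbb Eh^2\le(\mathbb Eh)^2+\mathbb E\|\nabla h\|^2$. If $h$ is even, the last term may be halved, since the Hermite expansion of $h$ has no term of degree one.
- **(G3)** A centered Gaussian vector satisfies $\mathbb E\|\boldsymbol\xi\|^4\le3(\mathbb E\|\boldsymbol\xi\|^2)^2$ and $\mathbb E\|\boldsymbol\xi\|^6\le15(\mathbb E\|\boldsymbol\xi\|^2)^3$.

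For Lipschitz functions $f,h$ on $\mathbb R^D$, define
$$\mathcal A(f,h)=\mathbb E\big[fh-\nabla f^\top\nabla h\big],\qquad\mathcal A(f)=\mathcal A(f,f).$$
If $f$ is the support function of a convex body, then $\mathcal A(f)$ is a multiple of its second intrinsic volume [18]. The following lemma is classical in that setting. We include a proof for completeness.

**Lemma 1** *Let $f$ be a seminorm and let $h\ge0$ be Lipschitz. Then $\mathcal A(f,h)\ge0$ and $0\le\mathcal A(f)\le(\mathbb Ef)^2$.*

*Proof* Let $f_\eta$ be the convolution of $f$ with a Gaussian kernel of width $\eta$. It is smooth and convex, with bounded first and second derivatives. Applying (G1) to $h\nabla f_\eta$ gives
$$\mathbb E[h\,\mathbf g^\top\nabla f_\eta]=\mathbb E[\nabla h^\top\nabla f_\eta]+\mathbb E[h\,\Delta f_\eta]\ge\mathbb E[\nabla h^\top\nabla f_\eta].$$
As $\eta\to0$, the gradients $\nabla f_\eta$ converge to $\nabla f$ boundedly and almost everywhere. By homogeneity, $\mathbf g^\top\nabla f=f$ almost everywhere. Hence $\mathcal A(f,h)\ge0$. The choice $h=f$ gives $\mathcal A(f)\ge0$, and (G2) gives the upper bound. □

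For $\theta\ge5$, we call a set $\Omega\subseteq\mathbb R^D$ *$\theta$-thin* if every even Lipschitz function $h\ge0$ that vanishes outside $\Omega$ satisfies
$$-\mathcal A(h)\ge\frac{\theta^3}{25}\,(\mathbb Eh)^2. \tag{5}$$
Subsets of a $\theta$-thin set are $\theta$-thin. The next lemma is the source of the exponent. The cones in part (i) may have probability of order $1/\theta$, and yet they are as thin as arbitrary sets of probability $\theta^{-3}$.

**Lemma 2** *For $\theta\ge5$, the following sets are $\theta$-thin:*

(i) *$\Omega=\{\mathbf g:\|\mathbf U\mathbf g\|>\|\mathbf Z\mathbf g\|\}$, for any matrices with $\theta\|\mathbf U\|_F\le\|\mathbf Z\|_F$;*

(ii) *any measurable set $\Omega$ with $\mathbb P(\mathbf g\in\Omega)\le15\,\theta^{-3}$.*

*Proof* Let $h$ be as in the definition. Put $\bar h=\mathbb Eh$ and $\Gamma^2=\mathbb E\|\nabla h\|^2$. By (G2),
$$\mathbb Eh^2\le\bar h^2+\Gamma^2/2. \tag{6}$$
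It suffices to prove
$$\bar h\le3\,\theta^{-3/2}\,\Gamma. \tag{7}$$
Indeed, (6), (7), and $\theta^3\ge125$ give
$$-\mathcal A(h)\ge\Gamma^2/2-\bar h^2\ge(\theta^3/18-1)\bar h^2\ge\theta^3\bar h^2/25.$$

*Part (ii):* The Cauchy–Schwarz inequality and (6) give
$$\bar h^2\le15\,\theta^{-3}\,\mathbb Eh^2\le0.12\,\bar h^2+7.5\,\theta^{-3}\Gamma^2,$$
which implies (7).

*Part (i):* If $\mathbf Z=\mathbf 0$, then $\Omega$ is empty. Otherwise, scale both matrices so that $\mathbf M=\mathbf Z^\top\mathbf Z$ has trace one. Let $a=\|\mathbf Z\mathbf g\|$ and $b=\theta\|\mathbf U\mathbf g\|$. Then $\mathbb Eb^2\le1$ and $\Omega=\{a<b/\theta\}$. By (G3),
$$\mathbb E[a^4\mathbf 1_\Omega]\le3\,\theta^{-4}. \tag{8}$$

We also need the second moment of $a$ on $\Omega$. For $s>0$, weighting the Gaussian measure by $e^{-sa^2}$ gives a multiple of the centered Gaussian law with covariance $(\mathbf I+2s\mathbf M)^{-1}\preceq\mathbf I$. The multiple is $\det(\mathbf I+2s\mathbf M)^{-1/2}\le(2s)^{-1/2}$. Therefore,
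$$\mathbb E[b^2e^{-sa^2}]\le(2s)^{-1/2},\qquad\mathbb E[b^4e^{-sa^2}]\le3\,(2s)^{-1/2}.$$
For $c>0$, multiply by $e^{-sc^2}$ and integrate over $s>0$. This gives
$$\mathbb E\frac{b^2}{a^2+c^2}\le\frac{\sqrt{\pi/2}}{c},\qquad\mathbb E\frac{b^4}{a^2+c^2}\le\frac{3\sqrt{\pi/2}}{c}.$$
On $\Omega$, we have $a^2(a^2+c^2)\le\theta^{-4}b^4+c^2\theta^{-2}b^2$. With $c=\sqrt3/\theta$, we obtain
$$\mathbb E[a^2\mathbf 1_\Omega]\le(3\theta^{-4}+c^2\theta^{-2})\frac{\sqrt{\pi/2}}{c}=\sqrt{6\pi}\;\theta^{-3}. \tag{9}$$

Now apply (G1) to the field $h\,\mathbf M\mathbf g$. Since $\operatorname{tr}\mathbf M=1$, this yields
$$\bar h=\mathbb E[h\,a^2]-\mathbb E[\nabla h^\top\mathbf M\mathbf g].$$
Outside $\Omega$, the function $h$ takes its minimum value zero, so its gradient vanishes wherever it exists. Moreover, $\|\mathbf M\mathbf g\|\le\|\mathbf Z\|\,a\le a$. The Cauchy–Schwarz inequality, together with (6), (8), and (9), gives
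$$\bar h\le\sqrt3\,\theta^{-2}\big(\bar h+\Gamma/\sqrt2\big)+(6\pi)^{1/4}\theta^{-3/2}\Gamma\le0.07\,\bar h+2.64\,\theta^{-3/2}\Gamma .$$
This implies (7). □

The following proposition compares a Gaussian path, which may violate the radius constraints, with the worst path that obeys them. An initial vector $\mathbf u_0$ makes the constraints homogeneous.

**Proposition 2** *For $t=1,\dots,T$, let $R_t$ be a seminorm of $(\mathbf u_0,\dots,\mathbf u_{t-1})$. Let $N$ be a seminorm of $(\mathbf u_0,\dots,\mathbf u_T)$, and define*
$$N_0(\mathbf u_0)=\max_{\mathbf u_1,\dots,\mathbf u_T}\big\{N(\mathbf u_0,\dots,\mathbf u_T):\ \|\mathbf u_t\|\le R_t(\mathbf u_0,\dots,\mathbf u_{t-1})\ \ \forall t\big\}.$$
*Let $\boldsymbol\xi_0,\dots,\boldsymbol\xi_T$ be linear functions of $\mathbf g$, let $\ell\ge1$ be an integer, and put $\theta=5\ell^{1/3}$. If every set*
$$\Omega_t=\{\mathbf g:\ \|\boldsymbol\xi_t\|>R_t(\boldsymbol\xi_0,\dots,\boldsymbol\xi_{t-1})\}$$
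*is $\theta$-thin, then*
$$\mathbb E\,N(\boldsymbol\xi_0,\dots,\boldsymbol\xi_T)\le2^{\lceil T/\ell\rceil}\,\mathbb E\,N_0(\boldsymbol\xi_0).$$

*Proof* Define the value functions backward by $N_T=N$ and
$$N_{t-1}(\mathbf p)=\max\{N_t(\mathbf p,\mathbf v):\ \|\mathbf v\|\le R_t(\mathbf p)\}.$$
This recursion ends at the function $N_0$ of the statement.

Each $N_t$ is a seminorm, by backward induction. Absolute homogeneity is immediate. For subadditivity, any $\mathbf v$ with $\|\mathbf v\|\le R_t(\mathbf p+\mathbf p')$ splits into two parallel vectors of norms at most $R_t(\mathbf p)$ and $R_t(\mathbf p')$. The triangle inequality for $N_t$ then applies.

Let $f_t(\mathbf g)=N_t(\boldsymbol\xi_0,\dots,\boldsymbol\xi_t)$ and $F_t=\max\{f_0,\dots,f_t\}$. These are seminorms on $\mathbb R^D$. Outside $\Omega_t$, the vector $\boldsymbol\xi_t$ is feasible in the definition of $N_{t-1}$, so $f_t\le f_{t-1}$ there. Consequently, $h_t=F_t-F_{t-1}$ is nonnegative, even, Lipschitz, and zero outside $\Omega_t$. Lemma 1 and (5) give
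$$\mathcal A(F_t)-\mathcal A(F_{t-1})=2\mathcal A(F_t,h_t)-\mathcal A(h_t)\ge5\ell\,(\mathbb Eh_t)^2 .$$

For $s<t\le s+\ell$, the Cauchy–Schwarz inequality and Lemma 1 now yield
$$(\mathbb EF_t-\mathbb EF_s)^2\le\ell\sum_{j=s+1}^t(\mathbb Eh_j)^2\le\frac{\mathcal A(F_t)-\mathcal A(F_s)}5\le\frac{(\mathbb EF_t)^2}5 .$$
Thus $\mathbb EF_t\le2\,\mathbb EF_s$. Splitting the horizon into $\lceil T/\ell\rceil$ blocks gives $\mathbb Ef_T\le\mathbb EF_T\le2^{\lceil T/\ell\rceil}\mathbb Ef_0$. □

We can now prove the guarantee for (SD).

**Theorem 1** *For the sets* (R), *every $\rho>0$, every $\mathbf y$, and every integer $\ell\ge1$,*
$$V_\rho(\mathbf y)\le S_\rho(\mathbf y)\le2^{\lceil T/\ell\rceil}\,\ell^{-1/6}\;V_{8\ell^{1/3}\rho}(\mathbf y). \tag{10}$$
*In particular, for $T\ge2$ the reformulation* (SD) *has tightness factor $40\,(T/\log_2T)^{1/3}$.*

*Proof* Absorbing $\rho$ into $\omega_t$ and $\mathbf C_t$, we may assume $\rho=1$. Let $\mathbf Y$ be optimal in (4), and let $\boldsymbol\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_T)$ be centered Gaussian with covariance $\mathbf Y$. Then
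$$\mathbb E\|\boldsymbol\xi_t\|^2\le\omega_t+\mathbb E\|\mathbf C_t\boldsymbol\xi\|^2,\qquad\mathbb E|\mathbf y^\top\boldsymbol\xi|=\sqrt{2/\pi}\;S_1(\mathbf y).$$

Let $\boldsymbol\xi_0\in\mathbb R^8$ be an independent centered Gaussian vector with covariance $\mathbf I/8$. It satisfies $\mathbb E\|\boldsymbol\xi_0\|\le1$ and $\mathbb E\|\boldsymbol\xi_0\|^{-6}=8^3/(6\cdot4\cdot2)=32/3$. Write all these vectors as linear functions of one standard Gaussian vector $\mathbf g$. Put
$$\theta=5\ell^{1/3},\qquad\kappa=5\ell^{1/6},\qquad\sigma=8\ell^{1/3}.$$
We apply Proposition 2 with
$$N=|\mathbf y^\top\mathbf u|,\qquad R_t=\big(\kappa^2\omega_t\|\mathbf u_0\|^2+\sigma^2\|\mathbf C_t\mathbf u\|^2\big)^{1/2}.$$
By (2), $N_0(\mathbf u_0)=(\kappa/\sigma)\|\mathbf u_0\|\,V_\sigma(\mathbf y)$. We verify that each $\Omega_t$ is $\theta$-thin.

*Case 1* ($\mathbb E\|\mathbf C_t\boldsymbol\xi\|^2\ge\omega_t$): Here
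$$\theta^2\,\mathbb E\|\boldsymbol\xi_t\|^2\le2\theta^2\,\mathbb E\|\mathbf C_t\boldsymbol\xi\|^2\le\mathbb E\|\sigma\mathbf C_t\boldsymbol\xi\|^2.$$
Since $\Omega_t\subseteq\{\|\boldsymbol\xi_t\|>\|\sigma\mathbf C_t\boldsymbol\xi\|\}$, Lemma 2(i) applies.

*Case 2* ($\mathbb E\|\mathbf C_t\boldsymbol\xi\|^2<\omega_t$): Here $\mathbb E\|\boldsymbol\xi_t\|^2\le2\omega_t$, and $\Omega_t\subseteq\{\|\boldsymbol\xi_t\|^2>\kappa^2\omega_t\|\boldsymbol\xi_0\|^2\}$. Markov's inequality, independence, and (G3) give
$$\mathbb P(\mathbf g\in\Omega_t)\le\frac{\mathbb E\|\boldsymbol\xi_t\|^6\;\mathbb E\|\boldsymbol\xi_0\|^{-6}}{\kappa^6\omega_t^3}\le\frac{1280}{\kappa^6}=\frac{1280}{125\,\theta^3}.$$
Hence Lemma 2(ii) applies.

Proposition 2 therefore gives
$$S_1(\mathbf y)\le\tfrac58\sqrt{\pi/2}\;2^{\lceil T/\ell\rceil}\ell^{-1/6}V_\sigma(\mathbf y).$$
Since $\frac58\sqrt{\pi/2}<1$, this proves (10).

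For the last statement, let $k=\lceil\frac17\log_2T\rceil$ and $\ell=\lceil T/k\rceil$. Because $\lceil z\rceil\le2^z$ for $z>0$, we have $k\le T^{1/7}$. It follows that
$$2^{\lceil T/\ell\rceil}\ell^{-1/6}\le2^k(k/T)^{1/6}\le2T^{1/7}\,T^{-1/7}=2 .$$
By (3), $S_\rho\le V_{16\ell^{1/3}\rho}$. Finally, $\ell\le2T/k\le14\,T/\log_2T$ and $16\cdot14^{1/3}<40$. □

Theorem 1 needs no stability assumption, and its constants do not depend on the dimension. It applies to each constraint of a robust linear program separately. It also covers affine decision rules with fixed recourse, where each constraint is again affine in $\mathbf d$.

The radii in (R) respond equally to upward and downward deviations. A bounded asymmetry changes only the constant.

**Corollary 1** *Let $T\ge2$, and replace the radii by $\hat r_t^{\,2}=\omega_t+\|\mathbf c_t+\mathbf C_t\mathbf u\|^2$, where $\|\mathbf c_t\|\le\chi\sqrt{\omega_t}$. Then $S_{(1+\chi)\rho}$ has tightness factor $40(1+\chi)^2(T/\log_2T)^{1/3}$ for the modified constraint at level $\rho$.*

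*Proof* The triangle inequality gives $|\hat r_t-r_t|\le\|\mathbf c_t\|\le\chi\min\{r_t,\hat r_t\}$. Hence, in each of the two models, every trajectory at level $\rho$ is a trajectory of the other model at level $(1+\chi)\rho$. Combine these two inclusions with Theorem 1. □

## 3 Lower Bounds

This section shows that the cube root is unavoidable, first for (SD) and then for all polynomial-time methods. Both constructions use scalar $d_t=\mu_t+u_t$ with nominal path zero. They rest on the observation that an interval centered at $(p+q)/2$ with radius $|p-q|/2$ never extends beyond $p$ and $q$.

The centers and radii below refer to several earlier periods. Storing the history in a vector of dimension $T$ makes them depend on the preceding period only.

### 3.1 The Semidefinite Reformulation

We return to Example 1. Its mechanism is a causal analogue of the circulant constructions in [12, 17]: a rotating complex solution has no real counterpart.

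**Proposition 3** *Suppose $n+1=\lfloor(T/\ln T)^{1/3}\rfloor\ge16$. Then there is a scalar instance of* (R) *with $T$ periods for which* (SD) *does not have tightness factor $(n+1)/(4\pi)$.*

*Proof* For $t\le n$, let $\mu_t=0$ and $r_t=1$. For $t>n$, let
$$\mu_t=\tfrac12(d_{t-1}+d_{t-n}),\qquad r_t^2=T^{-2}+\tfrac14(d_{t-1}-d_{t-n})^2 .$$
Choose $\mathbf x$ so that the left-hand side of (C-RO) is $d_T$. At level one and for $t>n$, we have $|d_t|\le\max\{|d_{t-1}|,|d_{t-n}|\}+1/T$. Hence $V_1(\mathbf y)\le2$.

Let $\phi=2\pi/(n+1)<0.4$, $\rho=2\phi$, and $\psi=e^{\phi^2/n}$. Consider the complex path $\delta_t=\rho\,\psi^{t-n}e^{i\phi t}$, and let $\upsilon_t$ be its shocks. For $t\le n$, we have $|\upsilon_t|=|\delta_t|\le\rho$. For $t>n$, the identity $e^{-in\phi}=e^{i\phi}$ gives
$$\frac{|\upsilon_t|}{|\delta_t|}=\Big|1-\frac{\psi^{-1}e^{-i\phi}+\psi^{-n}e^{i\phi}}2\Big|\le(1-\cos\phi)+(1-\psi^{-n})\le\frac32\phi^2 .$$
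Taking imaginary parts also gives
$$\frac{|\delta_{t-1}-\delta_{t-n}|}{2|\delta_t|}=\frac{|\psi^{-1}e^{-i\phi}-\psi^{-n}e^{i\phi}|}2\ge e^{-\phi^2}\sin\phi\ge\frac34\phi .$$
Thus $|\upsilon_t|\le\rho\,|\delta_{t-1}-\delta_{t-n}|/2$.

The real matrix $\mathbf Y=\operatorname{Re}(\boldsymbol\upsilon\boldsymbol\upsilon^*)$ satisfies $\mathbf c^\top\mathbf Y\mathbf c=|\mathbf c^\top\boldsymbol\upsilon|^2$ for every real $\mathbf c$. It is therefore feasible in (4). Using $T-n\ge T/2$ and $(n+1)^3\le T/\ln T$, we obtain
$$S_\rho(\mathbf y)\ge|\delta_T|=2\phi\,e^{\phi^2(T-n)/n}\ge2\phi\,T^{2\pi^2}>2\ge V_1(\mathbf y).$$
Since $1/\rho=(n+1)/(4\pi)$, the claim follows. □

Together with Theorem 1, this shows that the worst-case tightness factor of (SD) is $\Theta((T/\log T)^{1/3})$.

### 3.2 Polynomial-Time Methods

An ordinary hardness reduction does not suffice here, because raising the level enlarges every choice of the adversary. We construct a choice that is almost unaffected when the level rises from one to $\theta$.

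Fix integers $\theta\ge1$ and $k\ge2$, and a rational $\eta>0$. Let $p$ and $q$ be linear combinations of earlier realizations. An *averaging period* for $(p,q)$ has center and radius
$$\mu=\tfrac12(p+q),\qquad r^2=\theta^{-2}\big(\eta^2+\tfrac14(p-q)^2\big).$$

A *selector* takes as input a linear combination $s$ of earlier realizations. Put $W=k\theta$ and $Q=4k\theta^2$. Set $v_{\pm W,i}=\pm s$ for all $i$, and $v_{j,0}=0$ for $|j|<W$. For $i=1,\dots,Q$ and $|j|<W$, let $v_{j,i}$ be the realization of a new averaging period for $(v_{j+1,i-1},v_{j-1,i-1})$. The output of the selector is $v_{0,Q}$.

**Lemma 3** *A selector uses at most $8k^2\theta^3$ periods and has the following properties.*

(i) *At level $\theta$, its output always has absolute value at most $|s|+Q\eta$.*

(ii) *At level one, both outputs $\gamma s$ and $-\gamma s$ are attainable, where $\gamma\ge1-3e^{-k}$ depends only on $k$ and $\theta$.*

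*Proof* The number of periods is $(2W-1)Q\le8k^2\theta^3$. At level $\theta$, the shock of an averaging period is at most $\eta+|p-q|/2$ in absolute value. The absolute value of its realization is then at most $\max\{|p|,|q|\}+\eta$. Induction on $i$ proves (i).

At level one, choose the shock $(p-q)/(2\theta)$ in every period of the selector. Then
$$v_{j,i}=\frac{1+1/\theta}2\,v_{j+1,i-1}+\frac{1-1/\theta}2\,v_{j-1,i-1}.$$
Let $X_i$ be the random walk from zero that steps up with probability $(1+1/\theta)/2$ and down otherwise. The output is $\gamma s$, where $\gamma$ is the probability of exiting $(-W,W)$ at $W$ by time $Q$, minus the corresponding probability for $-W$. Therefore,
$$\gamma\ge1-\mathbb P(X_Q<W)-2\,\mathbb P(X\text{ ever visits }-W).$$
By the gambler's ruin formula, the last probability equals $\big(\frac{1-1/\theta}{1+1/\theta}\big)^W\le e^{-k}$. Since $\mathbb EX_Q=4W$, Hoeffding's inequality [8] gives
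$$\mathbb P(X_Q<W)\le e^{-(3W)^2/(2Q)}\le e^{-k}.$$
Hence $\gamma\ge1-3e^{-k}$. The opposite rule for the shocks reflects the walk and produces $-\gamma s$. □

A selector thus needs about $\theta$ sites and $\theta^2$ steps. The next theorem turns this count into a lower bound.

**Theorem 2** *Fix rational numbers $\alpha,\beta\ge0$ with $3\alpha+\beta<1$. For scalar instances of* (R) *with rational data, it is NP-hard to distinguish between*
$$V_1(\mathbf y)>2^{T^\beta}\qquad\text{and}\qquad V_{T^\alpha}(\mathbf y)\le1 .$$
*Hence, unless P = NP, no polynomial-time algorithm returns a number between $V_1(\mathbf y)$ and $2^{T^\beta}V_{T^\alpha}(\mathbf y)$. In particular, no polynomial-time computable bound then has tightness factor $T^\alpha$ with $\alpha<1/3$.*

*Proof* Given a simple graph with $n\ge2$ vertices, edge set $\mathcal E$, and an integer $1\le K\le|\mathcal E|$, it is NP-hard to decide whether some cut has at least $K+1$ edges [6]. Let $T=n^c$, with the constant $c$ fixed below, and put
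$$\theta=\lceil T^\alpha\rceil,\quad k=K+3,\quad J=2K\big(\lceil T^\beta\rceil+\lceil\log_2\theta\rceil+2\big),\quad\eta=\frac1{J(1+|\mathcal E|)Q}.$$

*Construction:* The first period has $\mu_1=0$ and $r_1=1$, and we set $s_0=d_1$. It is followed by $J$ rounds. Round $j$ consists of three steps.

1. For each vertex $a$, apply a selector to $s_{j-1}$ and call its output $z_a$.
2. For each edge $ab$, apply a selector to $(z_a-z_b)/2$ and call its output $z_{ab}$.
3. Define the linear combination $s_j=K^{-1}\sum_{ab\in\mathcal E}z_{ab}$.

Choose $\mathbf x$ so that the left-hand side of (C-RO) is $s_J/(2\theta)$.

The number of periods is at most
$$1+8k^2\theta^3J(n+|\mathcal E|)=O(n^8\,T^{3\alpha+\beta}\log T).$$
Since $3\alpha+\beta<1$, this is at most $T$ for a sufficiently large integer $c$ that depends only on $\alpha$ and $\beta$. Append periods with $x_t=0$ to reach exactly $T$. All data are rational and have polynomial size.

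*Some cut has at least $K+1$ edges:* Work at level one and take $d_1=1$. In each round, use Lemma 3(ii) to choose $z_a=\pm\gamma s_{j-1}$ according to the side of the cut. Then choose $z_{ab}=\gamma|z_a-z_b|/2$. Since $\gamma^2\ge1-6e^{-k}\ge1-1/(2K+2)$,
$$s_j\ge\gamma^2\,\frac{K+1}K\,s_{j-1}\ge\Big(1+\frac1{2K}\Big)s_{j-1}.$$
It follows that $s_J\ge2^{J/(2K)}\ge4\theta\,2^{T^\beta}$. Hence $V_1(\mathbf y)\ge2\cdot2^{T^\beta}$.

*Every cut has at most $K$ edges:* Work at level $\theta$, so that $|s_0|\le\theta$. By Lemma 3(i), all $|z_a|\le|s_{j-1}|+Q\eta$. The convex function $\sum_{ab\in\mathcal E}|z_a-z_b|/2$ attains its maximum over this cube at a vertex. It is therefore at most $K(|s_{j-1}|+Q\eta)$. Applying Lemma 3(i) to the edge selectors gives
$$|s_j|\le|s_{j-1}|+(1+|\mathcal E|)Q\eta .$$
Thus $|s_J|\le\theta+1$, and $V_{T^\alpha}(\mathbf y)\le V_\theta(\mathbf y)\le1$.

This proves the hardness statement. A number between $V_1(\mathbf y)$ and $2^{T^\beta}V_{T^\alpha}(\mathbf y)$ exceeds $2^{T^\beta}$ in the first case and not in the second, which gives the remaining claims. □

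For comparison, fix $0<\alpha\le1/3$ and take $\ell=\lfloor T^{3\alpha}/512\rfloor$ in (10). For large $T$, this gives
$$V_\rho\le S_\rho\le2^{O(T^{1-3\alpha})}\,V_{T^\alpha\rho}.$$
For $\alpha>1/3$ and large $T$, Theorem 1 gives $S_\rho\le V_{T^\alpha\rho}$. Hence, for $\alpha>0$, the line $3\alpha+\beta=1$ separates the guarantees delivered by (SD) from those that are NP-hard to achieve.

### 3.3 Application: Stationary Systems

Over an infinite horizon, the role of $T$ is taken by the time that the system needs to forget its state. Consider the real system
$$\mathbf s_{t+1}=\mathbf A\mathbf s_t+\mathbf B\mathbf w_t,\qquad\|\mathbf w_t\|\le\|\mathbf C\mathbf s_t\|. \tag{11}$$
Its transfer function is $\mathbf H(\zeta)=\mathbf C(\zeta\mathbf I-\mathbf A)^{-1}\mathbf B$, and $\|\mathbf H\|_\infty=\max_{|\zeta|=1}\|\mathbf H(\zeta)\|$. For a stable matrix $\mathbf A$, the circle criterion certifies the stability of (11) when $\|\mathbf H\|_\infty<1$.

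We say that (11) has *robust half-life* $\tau$ if there is a constant $M$ such that all trajectories satisfy $\|\mathbf s_t\|\le M2^{-t/\tau}\|\mathbf s_0\|$.

**Corollary 2** *If* (11) *has robust half-life $\tau$ for an integer $\tau\ge1$, then $\|\mathbf H\|_\infty\le5\tau^{1/3}$. For arbitrarily large $\tau$, there are such systems with one input and one output for which $\|\mathbf H\|_\infty\ge\tau^{1/3}/7$.*

*Proof* The matrix $\mathbf A$ is stable, since $\mathbf w_t=\mathbf 0$ is admissible. Let $\theta=5\tau^{1/3}$, and suppose $\|\mathbf H\|_\infty>\theta$. By continuity, there are $\zeta$ with $|\zeta|>1$ and a complex vector $\mathbf v\ne\mathbf 0$ such that $\|\mathbf H(\zeta)\mathbf v\|\ge\theta\|\mathbf v\|$.

Put $\mathbf p=(\zeta\mathbf I-\mathbf A)^{-1}\mathbf B\mathbf v\ne\mathbf 0$. With $\mathbf g=(g_1,g_2)$, define
$$\mathbf s_t=\operatorname{Re}\big((g_1+ig_2)\zeta^t\mathbf p\big),\qquad\mathbf w_t=\operatorname{Re}\big((g_1+ig_2)\zeta^t\mathbf v\big).$$
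These vectors satisfy the linear recursion in (11), and $\theta^2\,\mathbb E\|\mathbf w_t\|^2\le\mathbb E\|\mathbf C\mathbf s_t\|^2$. By Lemma 2(i), the sets $\{\|\mathbf w_t\|>\|\mathbf C\mathbf s_t\|\}$ are $\theta$-thin.

Apply Proposition 2 with $\mathbf u_0=\mathbf s_0$, $\mathbf u_t=\mathbf w_{t-1}$, $R_t=\|\mathbf C\mathbf s_{t-1}\|$, $N=\|\mathbf s_T\|$, and $\ell=\tau$. Using the rotation invariance of $\mathbf g$, we obtain
$$|\zeta|^T\,\mathbb E\|\mathbf s_0\|=\mathbb E\|\mathbf s_T\|\le2^{\lceil T/\tau\rceil}M2^{-T/\tau}\,\mathbb E\|\mathbf s_0\|\le2M\,\mathbb E\|\mathbf s_0\|$$
for every $T$. This contradicts $|\zeta|>1$.

For the lower bound, let $n\ge15$, $\phi=2\pi/(n+1)$, and $a=\cos\phi$. Consider the system
$$d_t=\tfrac a2(d_{t-1}+d_{t-n})+w_t,\qquad|w_t|\le\tfrac a2|d_{t-1}-d_{t-n}|,$$
with state $(d_{t-1},\dots,d_{t-n})$. The maximum norm of the state never increases, and it contracts by the factor $a\le e^{-\phi^2/2}$ every $n$ periods. Hence $\tau=(n+1)^3$ is a robust half-life.

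For $d_t=e^{i\phi t}$, the input is $w_t=\sin^2\!\phi\;d_t$, and the output $\frac a2(d_{t-1}-d_{t-n})$ has modulus $\cos\phi\sin\phi$. Therefore, $\|\mathbf H\|_\infty\ge\cot\phi\ge(n+1)/7$. □

The upper bound depends neither on the order of the system nor on the transient constant $M$. The circle criterion can thus be very conservative only when the worst-case decay is slow.

## 4 Conclusion

For connected ellipsoids with affine centers and radii of the form (R), the S-procedure has worst-case tightness factor $\Theta((T/\log T)^{1/3})$. Unless P = NP, no polynomial-time method improves the exponent. The same comparison argument gives a converse to the circle criterion that is sharp, up to a constant, in the robust half-life.

Two questions remain open. Our proof shows that a rejected solution has a violating trajectory at the raised level, but it does not construct one in polynomial time. Also, Corollary 1 requires the asymmetry of the radii to be bounded. We do not determine the threshold without that assumption.
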